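# Dec-LEW: Decentralized Online Upper-Linearizable Optimization under Separation Access without an Interior Point, and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online maximization of upper-linearizable payoffs when the action set is given by a separation oracle and may be flat. The agents know one feasible point, but no interior point and no affine hull. For every integer polytope in $\mathbb R^d$ of polynomial radius, Decentralized Lattice Exponential Weights (Dec-LEW) has normalized regret $O(\sqrt{\Delta T}+d\log d)$, where $\Delta$ is the network diameter. The whole network makes one oracle call per round. For a single agent this rate is minimax optimal. In polynomial time we obtain the additive term $O(d^2\log\log d/\log d)$, and we show that this loss is inherent. Under the learning-with-errors assumption with subexponential modulus, every polynomial-time algorithm suffers linear regret for $d^{2-\varepsilon}$ rounds, for every constant approximation coefficient and with polynomially many agents. The hard sets are intersections of two partition-matroid base polytopes. For one matroid base polytope, we attain $O(d\log d)$ in polynomial time. The same reduction shows that the best known oracle complexity for finding an integer minimizer in polynomial time cannot be improved without new lattice algorithms.

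## 1 Introduction

Many online allocation problems have equality constraints. Spanning trees, matroid bases, perfect matchings and flows all generate polytopes with empty interior. Online algorithms under separation access obtain feasible actions by scaling toward an interior point, so they do not apply to these sets. When the equations are unknown, approximate knowledge of them is useless, because an action that misses the affine hull by any amount is infeasible.

**Problem Setting and Metric.** There are $N$ agents on a connected graph, sharing a compact convex set $\mathcal K\subseteq\mathbb R^d$. An oblivious adversary fixes payoffs $f_{t,j}$. In round $t$, each agent $a$ may make one separation call, and all these calls are simultaneous. The agent then plays $x_{a,t}$, receives feedback on $f_{t,a}$, and communicates with its neighbors. Every action must lie in $\mathcal K$ with probability one. With $\mathsf F_t=\frac1N\sum_j f_{t,j}$, the $\alpha$-regret of agent $a$ is
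$$
\mathfrak R^a_\alpha(T)=\mathbb E\Big[\alpha\max_{y\in\mathcal K}\sum_{t=1}^T\mathsf F_t(y)-\sum_{t=1}^T\mathsf F_t(x_{a,t})\Big].
$$

**Table 1.** Single-agent regret in units of $GR$ (feedback norm times radius), capped at $O(T)$. In the first two rows $\kappa$ is the asphericity. Integer polytopes have radius $d^{O(1)}$. LWE denotes Assumption 4.

| Action set and known point | Reference | Time | Regret |
|---|---|---|---|
| Full-dimensional, interior point | Lu et al. (2026) | polynomial | $\widetilde O(\kappa\sqrt T)$ |
| Full-dimensional, interior point | Mhammedi (2025) | polynomial | $\widetilde O(\sqrt{dT}+\kappa d)$ |
| Integer polytope, any point | this work | unrestricted | $\Theta(\sqrt T+d\log d)$ |
| Integer polytope, any point | this work | polynomial | $O(\sqrt T+d^2\log\log d/\log d)$ |
| Two partition matroids, a common base | this work, under LWE | polynomial | $\Omega(\sqrt T+d^{2-\varepsilon})$ |
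| Matroid base polytope, any point | this work | polynomial | $O(\sqrt T+d\log d)$, $\Omega(\sqrt T+d)$ |
| Integer polytope, relative-interior point | this work | polynomial | $O(\sqrt T+d\log d)$ |

**Related Work.** Mhammedi (2022, 2025) and Garber and Kretzu (2022) obtain $\sqrt T$ regret from separation access to a set with a known inner ball. Lu, Pedramfar and Aggarwal (2026) carry this approach to networks and to the upper-linearizable payoffs of Pedramfar and Aggarwal (2024). They leave flat sets, such as matroid base polytopes, as an open problem, and identify it as the obstacle to treating one-sided smooth payoffs. Methods based on linear optimization need no interior point, but with one call per round their dimension-free regret is $\Theta(T^{3/4})$ (Aggarwal, 2026; Weibel et al., 2026).

Offline, Grötschel, Lovász and Schrijver (1988) handle flat polytopes by lattice reduction. The work closest to ours is that of Jiang (2022). For polynomial radius, he finds a point of an integer polytope with $O(d\log d)$ separation calls in exponential time, and with $O(d^2\log\log d/\log d)$ calls in polynomial time. We know of no earlier lower bound explaining this gap. These results lead to the following question.

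> *What does an unknown affine hull cost an online learner, and can that cost be attained efficiently?*

**Contributions.** Theorem 1 removes the interior-point assumption at a cost that is additive and independent of $T$ and of the network. In particular, it settles the matroid base polytope case in polynomial time. Theorem 2 gives matching unconditional lower bounds. Theorem 3 converts any learner with a smaller additive term into an algorithm for learning with errors. This yields a nearly quadratic gap between efficient and unrestricted learners. It also shows that the gap between Jiang's two bounds is real, under the same assumption.

**Technical Novelties.**

1. **One potential for regret and dimension reduction.** We combine continuous exponential weights (Hazan et al., 2007) with centroid cuts (Bertsimas and Vempala, 2004). Measuring volume in lattice units, and testing for flatness after every cut, are ideas of Jiang (2022). A weighted section inequality lets the learner drop dimensions without restarting. The learner never has to certify the affine hull.

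2. **A primal flatness test.** The test asks only for the span of the short admissible directions. For a matroid these are the exchange vectors, so no lattice reduction is needed.

3. **Low regret as compression.** We hide a segment behind an oracle that only compares numbers with one secret integer. Leaving the initial point requires guessing that integer exactly. A low-regret learner therefore compresses it, which is impossible if it is random and infeasible if it is pseudorandom. Pseudorandomness was used in a related way for sample complexity by Decatur, Goldreich and Ron (1999).

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean and $\mathbb B$ is the closed unit ball. A subspace $H$ is *rational* if it is spanned by integer vectors. We write $\operatorname{vol}_H$ for Lebesgue measure on $H$, or on a translate of $H$, scaled so that a fundamental cell of $\mathbb Z^d\cap H$ has measure one. It is at most the Euclidean volume, since the Gram determinant of a lattice basis is a positive integer. For $H=\{0\}$ it is a unit point mass.

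*Polynomial time* means polynomial in $d,T,N$ and the bit lengths of the input, the feedback and the oracle answers.

### 2.2 Definitions

**Separation access.** A separation oracle accepts a query $u\in\mathcal K$. For $u\notin\mathcal K$ it returns $s$ with $\langle s,u-y\rangle>0$ for all $y\in\mathcal K$. An algorithm must work with every such oracle.

**Definition 1** (Pedramfar and Aggarwal, 2024). A class $\mathcal F$ is *$(\alpha,\beta)$-upper-linearizable* with action map $h:\mathcal K\to\mathcal K$ and proxy $\mathfrak g$ if
$$
\alpha f(y)-f(h(w))\le\beta\langle\mathfrak g(f,w),y-w\rangle\qquad(f\in\mathcal F,\ w,y\in\mathcal K).
$$

**Definition 2** (Hull test). Fix $\mathcal D\subseteq\mathbb Z^d$ and $\gamma\ge1$. A *$\gamma$-hull test* receives a rational subspace $H$ of dimension $k\ge1$ and a $k$-dimensional ellipsoid $E\subseteq H$ centered at $0$. It either returns a rational subspace $H'\subsetneq H$ containing $\mathcal D\cap E$, or says "stop". It may say "stop" only if $\gamma E$ contains $k$ linearly independent integer vectors.

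**Definition 3** (Learning with errors). Let $p=2^\ell$ and let $A$ be uniform in $\{0,\dots,p-1\}^{n\times n}$. Let $s,e\in\mathbb Z^n$ have independent $N(0,n)$ entries rounded to integers. The problem $\mathrm{LWE}(n,\ell)$ is to distinguish $(A,\,As+e\bmod p)$ from $(A,y)$, where $y$ is uniform and independent of $A$.

### 2.3 Assumptions

**Assumption 1** (Lattice-spanned geometry). A point $x_0\in\mathcal K$, numbers $0<r\le R$ and a set $\mathcal D\subseteq\mathbb Z^d$ are known, with $\mathcal K\subseteq x_0+R\mathbb B$ and
$$
\operatorname{span}\big((\mathcal K-\mathcal K)\cap r\mathcal D\big)=\operatorname{span}(\mathcal K-\mathcal K).
$$
We put $\kappa=R/r$.

Three families satisfy this assumption.

- Every integer polytope does, with $r=1$ and $\mathcal D=\mathbb Z^d$.
- Every matroid base polytope does, with $r=1$ and $\mathcal D=\{e_i-e_j\}$, because any two bases are joined by single exchanges.
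- Every set containing $x_0+r\mathbb B$ does, with $\mathcal D=\{e_1,\dots,e_d\}$. This is the setting of Lu et al. (2026).

**Assumption 2** (Network). The agents know a rooted spanning tree of depth at most $\Delta$, where $\Delta\ge1$ is an integer.

A breadth-first tree has depth at most the diameter. If the graph supports a symmetric mixing matrix with contraction factor $\rho$, the diameter is $O(1+\log N/\sqrt{1-\rho})$ (Chung et al., 1994).

**Assumption 3** (Feedback). An agent $j$ that plays $h(w)$ in round $t$ receives a vector $q_{j,t}$ with $\|q_{j,t}\|\le G$. Its conditional mean, given the past and $w$, is $\mathfrak g(f_{t,j},w)$.

The last assumption is used only for conditional lower bounds.

**Assumption 4** (LWE with subexponential modulus). For every fixed $\varepsilon\in(0,1)$, polynomial-size circuits have negligible advantage on $\mathrm{LWE}(n,\lceil n^{1-\varepsilon}\rceil)$.

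This is a standard assumption, written in the normal form of Applebaum et al. (2009). It is supported by quantum reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017).

## 3 Decentralized Lattice Exponential Weights (Dec-LEW)

For the algorithm and its analysis, translate and rescale so that $x_0=0$ and $r=1$. Then $R=\kappa\ge1$, and the product $GR$ is unchanged.

### 3.1 Main Algorithm

The learner keeps a convex body $P\supseteq\mathcal K$, a rational subspace $H\supseteq\mathcal K$ and a convex quadratic $V$. Let $\mu$ be the probability measure on $P\cap H$ with density proportional to $e^{-V}$. A point $u\in H$ is a *$\delta$-mean* if
$$
\big|\langle s,u\rangle-\mathbb E_\mu\langle s,x\rangle\big|\le\delta\sqrt{\operatorname{Var}_\mu\langle s,x\rangle}\qquad\text{for all }s\in\mathbb R^d.\tag{1}
$$

**Algorithm 1** (LEW, for at most $J$ stages). Set $\eta=1/(4GR)$, $\lambda=\Delta\sqrt J$ and $\delta=1/(20\sqrt J)$. Start from $P=R\mathbb B$, $H=\mathbb R^d$ and $V(x)=\lambda\|x\|^2/(2R^2)$. In each stage:

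1. Set $w\leftarrow0$ and repeat the following at most $\Delta$ times.
   - Compute a $\delta$-mean $u$ and query the oracle at $u$.
   - If $u$ is accepted, set $w\leftarrow u$ and leave the loop.
   - If the answer is $s$, set $P\leftarrow P\cap\{x:\langle s,x-u\rangle\le0\}$ and $H\leftarrow\operatorname{Reduce}(P,H)$.
2. Output $w$ and receive a reward vector $g$ with $\|g\|\le\Delta G$.
3. Set $V(x)\leftarrow V(x)-\eta\langle g,x-w\rangle$.

Every output is either $0$ or an accepted query, so it is feasible.

**Dimension reduction.** While $H\ne\{0\}$, the procedure $\operatorname{Reduce}$ sets $C=P\cap H$ and finds a centered ellipsoid $E\subseteq H$ with
$$
(2d^{3/2})^{-1}E\subseteq C-C\subseteq E.\tag{2}
$$
It then runs the hull test. If the test returns $H'$, the procedure continues with $H\leftarrow H'$. Otherwise it ends.

**Communication.** Divide the rounds into blocks of length $\Delta$. The root runs four copies of Algorithm 1 with $J=\lceil T/(4\Delta)\rceil$. All agents use $w=0$ in blocks 1 and 2. Each block $i\ge3$ belongs to copy $i\bmod4$ and is handled as follows.

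- In block $i-2$, the root computes that copy's output $w$.
- In block $i-1$, the point $w$ is sent down the tree.
- In block $i$, every agent plays $h(w)$.
- In block $i+1$, the feedback is summed up the tree, and the copy receives $g=\frac1N\sum_{t\in\text{block }i}\sum_jq_{j,t}$.

The copy next computes in block $i+2$, so it sees no delay. Tree aggregation and interleaving are standard devices (Dekel et al., 2012; Weinberger and Ordentlich, 2002).

### 3.2 Main Guarantee

**Theorem 1** (Regret without an interior point). *Suppose the payoffs are $(\alpha,\beta)$-upper-linearizable and Assumptions 1–3 hold. With a $\gamma$-hull test, Dec-LEW guarantees, for every agent $a$,*
$$
\mathfrak R_\alpha^a(T)=O\Big(\beta GR\big[\sqrt{\Delta T}+d\log(2\gamma d\kappa)\big]\Big).
$$
*The network makes at most one separation call per round, and each tree edge carries at most two vectors per block. Apart from the hull tests, the algorithm with any test of Lemma 1 runs in randomized polynomial time.*

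The first term is $O\big((1-\rho)^{-1/4}\sqrt{T\log(2N)}\big)$, the rate that Wan et al. (2024) obtain with projections. No Lipschitz condition on $f\circ h$ is needed.

**Corollary 1.** *The additive term in brackets can be made*

1. *$O(d\log(2d\kappa))$ with unrestricted computation;*
2. *$O(d\log(2d\kappa))$ in polynomial time when $\mathcal D$ is an explicit list, hence $O(d\log(2d))$ on matroid base polytopes with $R=\sqrt d$;*
3. *$O(d^2\log m/m+d\log(2d\kappa))$ in time $2^{O(m)}$ times a polynomial, for any $2\le m\le d$.*

Taking $m$ of order $\log d$ in part 3 gives the polynomial-time bound of Table 1. Part 2 supplies a base learner for every upper-linearizable class on a matroid base polytope. A well-placed initial point also removes the quadratic term.

**Proposition 1** (Relative-interior point). *Suppose also that $\mathcal K$ contains the ball of known radius $r_0$ about $x_0$ within its unknown affine hull. Then the bound of Corollary 1(1) is attained in time polynomial also in $\log(R/r_0)$.*

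### 3.3 Lower Bounds

These bounds hold even with free communication among the agents. The payoffs are linear and nonnegative on $\mathcal K$, the feedback is the exact gradient, and $r=1$. An *integer segment* is a segment with integer endpoints. A *matching polytope* is the perfect matching polytope of an unknown subgraph of a known bipartite multigraph with $d$ edges. It is the intersection of two partition-matroid base polytopes.

**Theorem 2** (Unconditional). *There is an absolute constant $c_0>0$ such that the following hold for every $\alpha\in(0,1]$, all sufficiently large $d$, and every algorithm.*

1. *For every $\kappa\ge d$, some integer segment forces*
$$
\mathfrak R^1_\alpha(T)\ge\frac{\alpha GR}4\min\Big\{T,\Big\lfloor\frac{c_0\,d\log\kappa}{\log(N+1)}\Big\rfloor\Big\}.
$$
2. *For $N=1$, some matroid base polytope forces $\mathfrak R^1_1(T)\ge c_0GR\min\{T,d\}$.*

Combine part 1 with Corollary 1 and the standard $\Omega(GR\sqrt T)$ bound. For one agent, linear payoffs and $\kappa\ge d$, the minimax regret is
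$$
\Theta\big(GR\min\{T,\sqrt T+d\log\kappa\}\big).
$$

**Theorem 3** (Low regret solves LWE). *Let $d=3n+1$, $R=d^3$ and $1\le Q\le T$. Suppose an algorithm has $\mathfrak R^1_\alpha(T)\le\alpha GRQ/4$ on all integer segments. If*
$$
n\ell\ge Q\log_2(N+1)+\log_2(16/\alpha),
$$
*then one run of the algorithm, with polynomial overhead, solves $\mathrm{LWE}(n,\ell)$ with advantage $\alpha/4-2^{-\Omega(n)}$. The same holds for matching polytopes with $d=O(n\log n)$ and $R\le\sqrt d$.*

**Corollary 2** (The price of polynomial time). *Suppose Assumption 4 holds. Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, and let $N$ and $T$ be polynomially bounded in $d$. For every polynomial-time algorithm and all large $d$, some matching polytope forces*
$$
\mathfrak R^1_\alpha(T)\ge\frac{\alpha GR}{4}\min\{T,\lfloor d^{2-\varepsilon}\rfloor\}.
$$

**Corollary 3** (Offline). *Suppose an algorithm finds every $v\in\mathbb Z^{3n}$ with $\|v\|_\infty\le3n^2$, with probability at least $1/2$, from $Q$ calls to any separation oracle for $\{v\}$. Then one run solves $\mathrm{LWE}(n,\ell)$ with advantage $1/4-2^{-\Omega(n)}$ whenever $n\ell\ge Q+3$.*

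Under Assumption 4, the exponent 2 in Jiang's polynomial-time bound is therefore optimal. Even an improvement to $o(d^2\log\log d/\log d)$ calls would solve LWE in polynomial time with $\ell=o(n\log\log n/\log n)$. We know of no such algorithm.

## 4 Analysis

We state the lemmas and derive the theorems from them. The lemmas are proved in the appendices.

### 4.1 Hull Tests and Thick Pairs

**Lemma 1** (Hull tests).

1. *Enumeration gives a $1$-hull test. It runs in polynomial time if $\mathcal D$ is an explicit list.*
2. *For every $\mathcal D$ and $2\le m\le d$, there is a hull test with $\log\gamma=O(d\log m/m+\log d)$ that runs in time $2^{O(m)}$ times a polynomial.*

Put $\Gamma=2d^{3/2}\gamma$. Write $C=P\cap H$ and $k=\dim H$. The pair $(P,H)$ is *thick* if $\Gamma(C-C)$ contains $k$ linearly independent integer vectors.

**Lemma 2** (Invariants). *Throughout Algorithm 1, $\mathcal K\subseteq P\cap H$ and $0\in\operatorname{int}P$. The pair $(P,H)$ is thick initially and after every call to $\operatorname{Reduce}$.*

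**Lemma 3** (Weighted sections). *Let $(P,H)$ be thick. Then $\operatorname{vol}_H(C)\ge(d\Gamma)^{-k}$. Let $V$ be convex with $\max_CV-\min_CV\le S$, and put $B=4d(d+S)\Gamma$. For every rational $H'\subseteq H$ of codimension $j$ in $H$ and every $y\in C$,*
$$
\int_{C\cap(y+H')}e^{-V}\,d\operatorname{vol}_{H'}\le B^j\int_Ce^{-V}\,d\operatorname{vol}_H .
$$

### 4.2 Regret of One Copy

**Lemma 4** (Staged regret). *Let $w_i,g_i$ be the outputs and reward vectors of Algorithm 1, and let $B=4d(d+J\Delta)\Gamma$. If every query satisfies (1), then for all $y\in\mathcal K$,*
$$
\sum_i\langle g_i,y-w_i\rangle\le GR\big(3\Delta\sqrt J+4d\ln(4B\kappa)\big).
$$

### 4.3 Hidden Segments

For $v\in\mathbb Z^n$, let $K_v=\{\sigma(v,1):0\le\sigma\le1\}$. We use action sets $\mathcal K=\iota(K_v)$ with $x_0=\iota(0,0)$, for two public injective affine maps $\iota$.

- **Segment embedding.** For $R\ge3$ and $\|v\|\le R/2$, let $\iota(z,\sigma)=(z,\lceil R/2\rceil\sigma)$ and $f(x)=G\frac{R/2}{\lceil R/2\rceil}x_{n+1}$.

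- **Matching embedding.** For $v\in\{0,1\}^n$, let $\iota(z,\sigma)=((1-\sigma)\mathbf 1,\ \sigma\mathbf 1-z,\ z)$ and $R=\sqrt{2n}$. Let $f$ be $G/\sqrt{2n}$ times the sum of the last $2n$ coordinates.

The second set is a matching polytope. Take a cycle of length $2n$ and double every second edge. From the $i$th doubled pair, keep the copy selected by $v_i$. The two perfect matchings of this subgraph are $\iota(0,0)$ and $\iota(v,1)$.

In both cases $\mathcal K\subseteq x_0+R\mathbb B$, $\|\nabla f\|\le G$ and $f(\iota(z,\sigma))=GR\sigma/2$. Every agent has payoff $f$ in the first $Q$ rounds and payoff zero afterward.

**Lemma 5** (Compression). *Fix an algorithm, an embedding, $1\le Q\le T$, and an integer $L\ge Q\log_2(N+1)+\log_2(16/\alpha)$. There is a test, with inputs $c\in\mathbb Z^n$ and $b\in\{0,\dots,2^L-1\}$, that runs the algorithm once with polynomial overhead and has these properties.*

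1. *Suppose $b=\langle c,v\rangle$ for a vector $v$ allowed by the embedding, and $\mathfrak R^1_\alpha(T)\le\alpha GRQ/4$ for every oracle of $\iota(K_v)$. Then the test outputs $1$ with probability at least $\alpha/2$.*
2. *For every $c$ and uniformly random $b$, the test outputs $1$ with probability at most $\alpha/4$.*

### 4.4 Proofs of the Main Theorems

**Proof of Theorem 1.** In round $t$ all agents use the same point $w_t\in\mathcal K$. Fix an optimal comparator $y$ and write $\bar q_t=\frac1N\sum_jq_{j,t}$. Definition 1 and Assumption 3 give
$$
\mathfrak R^a_\alpha(T)\le\beta\,\mathbb E\sum_{t=1}^T\langle\bar q_t,y-w_t\rangle .
$$
Each term is at most $2GR$, which proves the claim if $T\le4\Delta$. Otherwise $J\Delta\le T$.

The first two blocks contribute at most $2\Delta GR$. The other rounds form the stages of four copies. If all queries satisfy (1), Lemma 4 bounds the whole sum by
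$$
GR\Big(2\Delta+12\sqrt{\Delta T}+16d\ln\big(16d(d+T)\Gamma\kappa\big)\Big).
$$
Since $\ln(1+x)\le\sqrt x$,
$$
d\ln(d+T)\le2d\ln d+d\ln(1+T/d^2)\le2d\ln d+\sqrt T .
$$
This gives the stated order. Appendix D implements the algorithm so that each of the at most $T$ queries violates (1) with probability at most $T^{-2}$. Such failures add at most $2GR$ to the expected sum, and they do not affect feasibility. In each block one copy queries, one broadcasts and one aggregates, which gives the resource counts. ∎

Corollary 1 follows from Theorem 1 and Lemma 1.

**Proof of Theorem 2.** For part 1, let $n=d-1$, $\ell=\lfloor\log_2(\kappa/(2\sqrt d))\rfloor$ and $L=n\ell$. Then $L=\Omega(d\log\kappa)$. Draw $v$ uniformly from $\{0,\dots,2^\ell-1\}^n$, so that $\|v\|\le R/2$, and set $c_i=2^{(i-1)\ell}$. The number $\langle c,v\rangle$ is uniform on $\{0,\dots,2^L-1\}$.

Let $Q$ be the minimum in the statement. If $Q=0$, use zero payoffs. Otherwise Lemma 5 applies, for small $c_0$ and large $d$. If the regret were at most $\alpha GRQ/4$ for every $v$, its two conclusions would contradict each other.

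For part 2, let $n=\lfloor d/2\rfloor$, draw $v\in\{0,1\}^n$ uniformly, and set
$$
\mathcal K=\{(\mathbf 1-z,z):0\le z\le v\},\qquad x_0=(\mathbf 1,0).
$$
This is the base polytope of a partition matroid with loops. Add one more loop if $d$ is odd. Use the payoff $\sum_iz_i$, so that $G=\sqrt n$ and $R=\sqrt{2n}$.

The oracle first checks the constraints that do not involve $v$. It then scans the indices with $z_i>0$ in order, and reports the first one with $v_i=0$. In expectation, a call exposes at most one new index with $v_i=1$. Unexposed bits remain uniform, so a surely feasible action has $z_i=0$ on them. The expected reward in round $t$ is thus at most $t$, while the expected optimum is $n/2$. Each round $t\le n/4$ contributes regret at least $n/4=GR/(4\sqrt2)$, and later rounds contribute nonnegative regret. ∎

**Proof of Theorem 3.** Given a challenge $(A,y)$ with $y\in\{0,\dots,p-1\}^n$, put $L=n\ell$ and
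$$
c^\top=(1,p,\dots,p^{n-1})\,[\,A\ \ I\ \ {-pI}\,],\qquad b=\sum_{i=1}^np^{i-1}y_i .
$$
Run the test of Lemma 5 on $(c,b)$, using the segment embedding for vectors in $\mathbb Z^{3n}$.

If $y$ is uniform, then $b$ is uniform on $\{0,\dots,2^L-1\}$ and independent of $c$. The test outputs $1$ with probability at most $\alpha/4$.

If $y=As+e\bmod p$, define the integer vectors $\xi=(As+e-y)/p$ and $v=(s,e,\xi)$. Then $\langle c,v\rangle=b$. Except with probability $2^{-\Omega(n)}$, all entries of $s$ and $e$ have absolute value at most $n$. In that case
$$
\|v\|_\infty\le n^2+n+1\le3n^2,\qquad\|v\|\le d^3/2 ,
$$
and the test outputs $1$ with probability at least $\alpha/2$. This proves the first claim.

For matching polytopes, write each entry of $v$ in two's complement with $O(\log n)$ bits. Then $v=Uv'$ for a fixed integer matrix $U$ and a binary vector $v'$ of length $O(n\log n)$. Since $b=\langle U^\top c,v'\rangle$, the same argument applies with the matching embedding. ∎

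**Proof of Corollary 2.** Take $n=\Theta(d/\log d)$ and pad with absent edges. Let $\ell=\lceil n^{1-\varepsilon/2}\rceil$ and $Q=\min\{T,\lfloor d^{2-\varepsilon}\rfloor\}$. The condition of Theorem 3 holds for large $d$. If the regret were at most $\alpha GRQ/4$ for infinitely many $d$, we would obtain polynomial-size circuits with constant advantage for infinitely many $n$. This contradicts Assumption 4. ∎

**Proof of Corollary 3.** Form $(c,b)$ as above and run the algorithm within its time and query bounds. Answer a query $z$ by $c$ if $\langle c,z\rangle>b$, and by $-c$ if $\langle c,z\rangle<b$. Output $1$ as soon as a query or the final output satisfies $\langle c,z\rangle=b$.

For an LWE sample these are valid answers for $\{v\}$, so we output $1$ with probability at least $1/2-2^{-\Omega(n)}$. For fixed $c$ and fixed coins, the run is a binary tree with fewer than $2^{Q+1}$ nodes, and each node names one value of $b$. For uniform $b$ we therefore output $1$ with probability at most $1/4$. ∎

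## 5 Conclusion, Limitations, and Future Works

An unknown affine hull adds $\widetilde\Theta(d)$ to the regret on integer polytopes of polynomial radius. Under LWE, the exponent rises to two for efficient learners. The increase disappears for one matroid or with a relative-interior point, but it is present for two matroids started at a common base.

Dec-LEW uses a root agent and log-concave sampling. Its arithmetic cost is much higher than that of the gossip method of Lu et al. (2026), whose regret bound can also be smaller on well-rounded sets when $d$ is large relative to $\sqrt T$. Our quadratic lower bound is conditional. Its oracle returns valid inequalities with long coefficients, and we do not know whether oracles with short coefficients can force the same cost. For matroids, a factor $\log d$ remains between the upper and lower bounds.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** For part 1, compute the span of the finite set $\mathcal D\cap E$. Return it if it is a proper subspace of $H$, and say "stop" otherwise.

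For part 2, let $\Lambda=\mathbb Z^d\cap H$, with the norm whose unit ball is $E$. Let $\Lambda^*$ be the lattice of linear functionals on $H$ that are integral on $\Lambda$, with norm $\|\phi\|_*=\max_E\phi$. Write $\lambda_i$ for successive minima. We use two known results.

- Block reduction finds a nonzero $\phi\in\Lambda^*$ with $\|\phi\|_*\le\gamma_0\lambda_1(\Lambda^*)$, where $\gamma_0=m^{O(d/m)}$. Its time is $2^{O(m)}$ times a polynomial (Schnorr, 1987, with the exact solver of Micciancio and Voulgaris, 2013).
- We have $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$ (Banaszczyk, 1993).

If $\|\phi\|_*<1$, then $\phi$ takes integer values of absolute value below one on $\Lambda\cap E$. It therefore vanishes there, and we return $\ker\phi$. Otherwise $\lambda_1(\Lambda^*)\ge1/\gamma_0$, so $\lambda_k(\Lambda)\le d\gamma_0$. We may then say "stop" with $\gamma=d\gamma_0$. ∎

**Lemma 2.** Separation is strict, so $\mathcal K$ lies in the interior of each added halfspace. Hence $\mathcal K\subseteq P$ and $0\in\operatorname{int}P$. In particular, $P\cap H$ is full-dimensional in $H$.

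Suppose $\mathcal K\subseteq H$ and the test returns $H'$. By (2),
$$
\mathcal D\cap(\mathcal K-\mathcal K)\subseteq\mathcal D\cap E\subseteq H'.
$$
Assumption 1 and $0\in\mathcal K$ then give $\mathcal K\subseteq H'$.

The initial pair is thick because $e_1,\dots,e_d\in2R\mathbb B$. If the test says "stop", then $\gamma E\subseteq\Gamma(C-C)$ contains $k$ independent integer vectors. A pair with $H=\{0\}$ is trivially thick. ∎

## Appendix B: Proof of Lemma 3

The cases $k=0$ and $j=0$ are trivial, so let $j\ge1$. Extend a basis of $\mathbb Z^d\cap H'$ to a basis of $\mathbb Z^d\cap H$. In these coordinates, both normalized volumes are ordinary Lebesgue measure. Let $\pi:H\to\mathbb R^j$ return the $j$ added coordinates. It has kernel $H'$ and maps integer vectors into $\mathbb Z^j$.

By thickness, there are integer vectors $z_1,\dots,z_j\in\Gamma(C-C)$ whose images under $\pi$ are linearly independent. The convex set $\pi(C)$ contains a translate of each segment $[0,\pi z_i/\Gamma]$. It therefore contains their Minkowski average, a parallelepiped with edges $\pi z_i/(j\Gamma)$. The determinant of $\pi z_1,\dots,\pi z_j$ is a nonzero integer, so
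$$
\operatorname{vol}(\pi(C))\ge(d\Gamma)^{-j}.\tag{3}
$$
Taking $H'=\{0\}$ proves the first claim.

For $\zeta\in\mathbb R^j$, let $F(\zeta)$ be the integral of $e^{-V}$ over $C\cap\pi^{-1}(\zeta)$. Put $\epsilon=1/(2(d+S))$ and fix $x\in C$. The map $z\mapsto(1-\epsilon)z+\epsilon x$ sends the section over $\pi y$ into the section over $(1-\epsilon)\pi y+\epsilon\pi x$. Its Jacobian is $(1-\epsilon)^{k-j}$. By convexity it increases $V$ by at most $\epsilon S$. Thus
$$
F\big((1-\epsilon)\pi y+\epsilon\pi x\big)\ge(1-\epsilon)^de^{-\epsilon S}F(\pi y)\ge\tfrac12F(\pi y).
$$
Integrate this over $(1-\epsilon)\pi y+\epsilon\pi(C)$. Fubini's theorem and (3) give
$$
\int_Ce^{-V}\,d\operatorname{vol}_H\ge\tfrac12\epsilon^j(d\Gamma)^{-j}F(\pi y)\ge B^{-j}F(\pi y).\qquad∎
$$

## Appendix C: Proof of Lemma 4

We use two facts about log-concave measures.

- **(F1)** A linear image $X\in\mathbb R$ of a log-concave measure, with standard deviation $\varsigma>0$, has density at most $1/\varsigma$ and satisfies $\Pr(X\ge\mathbb EX)\ge1/e$ (Lovász and Vempala, 2007).
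- **(F2)** If a density on a convex body is proportional to $e^{-U}$ with $\nabla^2U\succeq\omega I$, then $\operatorname{Var}\langle g,x\rangle\le\|g\|^2/\omega$ (Brascamp and Lieb, 1976).

Define the potential
$$
Z=\int_{P\cap H}e^{-V}\,d\operatorname{vol}_H .
$$
Initially $Z\le(2R)^d$. The oscillation of $V$ on $R\mathbb B$ is always at most $\lambda/2+2R\eta J\Delta G\le J\Delta$. Lemma 3 therefore applies with the stated $B$.

**Rejected queries.** Suppose $u$ is rejected with normal $s$. Since $0\in\mathcal K$, we have $\langle s,u\rangle>0$, so $\langle s,\cdot\rangle$ is not constant on $H$. By (F1) and (1), the cut keeps at most a fraction $1-1/e+\delta<0.7$ of the mass.

If $\operatorname{Reduce}$ then lowers the dimension by $j\ge1$, apply Lemma 3 with $y=0$ to the thick pair held *before* the cut. The new potential is at most $B^j$ times the old one. For every $j\ge0$, a rejection thus multiplies $Z$ by at most
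$$
0.7\,(2B)^j.\tag{4}
$$

**Stages with no accepted query.** Such a stage has $\Delta$ rejections and outputs $w=0$. The update of $V$ multiplies $Z$ by at most $e^{\eta\Delta GR}=e^{\Delta/4}$. Since $0.7e^{1/4}<1$, the factors $0.7$ in (4) absorb this increase.

**Stages with an accepted query.** Here $w$ is a $\delta$-mean of the current measure $\mu$. The update multiplies $Z$ by $e^{\psi(\eta)}$, where
$$
\psi(\theta)=\ln\mathbb E_\mu e^{\theta\langle g,x-w\rangle}.
$$
We have $\psi(0)=0$, and (1) gives $\psi'(0)\le\delta\Delta GR$. The second derivative is the variance of $\langle g,x\rangle$ under a linear tilt of $\mu$. By (F2), it is at most $\Delta^2G^2R^2/\lambda$. Therefore
$$
\psi(\eta)\le\frac{\delta\Delta}4+\frac{\Delta^2}{32\lambda}\le\frac{\Delta}{20\sqrt J}.
$$

**Summation.** If the final dimension is $k$, these estimates give
$$
Z_{\rm final}\le(2R)^d(2B)^{d-k}e^{\Delta\sqrt J/20}.
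$$
The final pair is thick, and $y\in P\cap H$. Lemma 3 with $H'=\{0\}$ gives $e^{-V(y)}\le B^kZ_{\rm final}$. Hence
$$
\eta\sum_i\langle g_i,y-w_i\rangle-\frac\lambda2\le-V(y)\le d\ln(4BR)+\frac{\Delta\sqrt J}{20}.
$$
Substitute $\eta=1/(4GR)$, $\lambda=\Delta\sqrt J$ and $R=\kappa$. ∎

## Appendix D: Polynomial-Time Implementation

The body $C$ is a ball intersected with a subspace and at most $T$ explicit halfspaces. Computations on it use no calls to the oracle for $\mathcal K$.

**Rounding.** The shallow-cut method finds, in polynomial time, concentric homothetic inner and outer ellipsoids for $C$ with ratio $(k+1)\sqrt k\le2d^{3/2}$ (Grötschel et al., 1988, Theorem 4.6.1). Their difference bodies give (2).

**Sampling.** A log-concave density on such a body can be sampled in polynomial time to inverse-polynomial total variation error (Lovász and Vempala, 2006). Let $\Sigma$ be the covariance of $\mu$ on $H$. The average of $M$ independent exact samples has expected squared error $k/M$ in the $\Sigma^{-1}$-norm. By Markov's inequality, $O(dT^2/\delta^2)$ sufficiently accurate samples give a $(\delta/2)$-mean with probability at least $1-T^{-2}$.

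**Bit lengths.** At each query the pair is thick, so $H$ is spanned by integer vectors of length at most $2R\Gamma$. The Hermite normal form basis of $\mathbb Z^d\cap H$ therefore has polynomial size.

By Lemma 3, the density of $\mu$ is at most $B^k$. Since $C\subseteq R\mathbb B$, every marginal of $\mu$ along a unit vector of $H$ has density at most $(2RB)^d$. Its standard deviation is thus at least $(2RB)^{-d}/\sqrt{12}$. We can therefore round the query within $H$, preserving (1), to a bit length polynomial in $d$, $\log T$ and $\log(\kappa\Gamma)$. This length does not depend on earlier oracle answers.

Each cutting hyperplane is then rational of polynomial size and misses the origin. Hence $P$ contains a ball about $0$ of radius $2^{-\mathrm{poly}}$. A functional with $\max_E\phi<1$ has Euclidean norm at most $2^{\mathrm{poly}}$, and passing to its kernel multiplies the lattice covolume by at most that norm. There are at most $d$ such steps, so all intermediate subspaces have polynomial size. For the enumeration test, they are spanned by integer vectors of $E$, which have length at most $4d^{3/2}R$.

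## Appendix E: Proof of Lemma 5

Call $\iota(z,\sigma)$ a *hit* if $\sigma>0$ and $\langle c,z\rangle=b\sigma$.

**The oracle.** A query outside the image of $\iota$ receives a violated equation of that image. Other queries are answered in the coordinates $(z,\sigma)$, and the normal is transported by a fixed left inverse of $\iota$. Let $M=\lceil R\rceil$, which bounds $\|v\|_\infty$ for every allowed $v$. For $\sigma>0$, write $\theta=\langle c,z\rangle/\sigma$. Queries that are not hits are answered as follows.

| Query | Answer |
|---|---|
| $\sigma<0$ | $(0,-1)$ |
| $\sigma=0$, $z=0$ | accept |
| $\sigma=0$, first nonzero coordinate $z_i$ | $(\operatorname{sign}(z_i)e_i,\,-M)$ |
| $\sigma>0$, $\theta>b$ | $(c,-\tau)$ with $\tau=\min\{\lceil\theta\rceil-1,\,2^L\}$ |
| $\sigma>0$, $\theta<b$ | $(-c,\tau)$ with $\tau=\max\{\lfloor\theta\rfloor+1,\,0\}$ |

Suppose $b=\langle c,v\rangle$. In the fourth row $b\le\tau<\theta$, and in the fifth row $\theta<\tau\le b$. Each listed normal therefore has positive inner product with the query and nonpositive inner product with $(v,1)$. It strictly separates the query from $K_v$. Complete the table to a valid oracle by answering hits from the constraints $z=\sigma v$ and $\sigma\le1$. All answers have polynomial bit length.

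**The test.** Simulate the first $Q$ rounds with the table and the public feedback $\nabla f$. Output $1$ as soon as any query, or an action of agent 1, is a hit. Output $0$ if no hit occurs or if the algorithm exceeds its resource bounds. The test does not use $v$.

**Part 1.** Until the first hit, the simulation agrees with a real run on $\iota(K_v)$. Every point of this set except $x_0$ is a hit. If no hit occurs, feasibility forces agent 1 to play $x_0$ in all $Q$ rounds, and it earns zero. It never earns more than the optimum $QGR/2$. Hence
$$
\mathfrak R^1_\alpha(T)\ge\big(\alpha-\Pr(\text{hit})\big)\frac{QGR}2 ,
$$
and the regret hypothesis gives $\Pr(\text{hit})\ge\alpha/2$.

**Part 2.** Fix $c$ and all the algorithm's coins. The answers in one round depend on $b$ only through comparisons with at most $N$ numbers. These numbers divide the remaining values of $b$ into at most $N+1$ intervals. There are thus at most $(N+1)^t$ hit-free transcripts after the calls of round $t$.

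Each query or action is a hit for at most one value of $b$. The number of values for which the test outputs $1$ is therefore at most
$$
\sum_{t=1}^Q\big[N(N+1)^{t-1}+(N+1)^t\big]\le4(N+1)^Q\le\frac\alpha4\,2^L .
$$
Averaging over the coins completes the proof. ∎

## Appendix F: Proof of Proposition 1

Use the hull test of Lemma 1(2) with $m=2$, so that $\log\Gamma=O(d)$. Fix a rational $\epsilon<r_0(2Rd\Gamma)^{-d}$ of polynomial bit length. The root maintains subspaces $W\subseteq\operatorname{span}\mathcal K\subseteq H$, starting from $\{0\}$ and $\mathbb R^d$.

While $W\ne H$, choose a lattice basis vector of $H$ outside $W$. Scale it to a nonzero vector $u$ with $\|u\|\le\epsilon$, and query $u$. If it is accepted, add it to $W$.

Otherwise, project the returned normal onto $H$ and let $s$ be the unit vector in its direction. The projection is nonzero, because the normal has positive inner product with $u$. For $y\in\mathcal K$, both points $\pm(r_0/R)y$ are feasible, so $|\langle s,y\rangle|\le\epsilon R/r_0$. Thus
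$$
P=\{x\in R\mathbb B:|\langle s,x\rangle|\le\epsilon R/r_0\}
$$
contains $\mathcal K$ and has $0$ in its interior. Moreover,
$$
\operatorname{vol}_H(P\cap H)\le(2R)^k\epsilon/r_0<(d\Gamma)^{-k}.
$$
By Lemma 3 this pair is not thick. The argument of Lemma 2 shows that $\operatorname{Reduce}(P,H)$ returns a strictly smaller subspace that still contains $\mathcal K$.

Each call decreases $\dim H-\dim W$. After at most $d$ calls, $H=\operatorname{span}\mathcal K$. Bit lengths stay polynomial as in Appendix D. The agents play $h(0)$ during the first $d$ rounds, at a cost of at most $\beta GRd$.

Now start Dec-LEW from this $H$ and omit $\operatorname{Reduce}$. Since $C-C\supseteq\mathcal K-\mathcal K$, Assumption 1 makes every pair thick with $\Gamma=1$. The initial potential is still at most $(2R)^d$. The proofs of Lemma 4 and Theorem 1 then give the claimed bound. ∎
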